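\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\K}{\mathbb K}
\newcommand{\DD}{\mathbb D}\newcommand{\TT}{\mathbb T}
\newcommand{\sX}{\mathsf X}\newcommand{\sS}{\mathsf S}\newcommand{\sY}{\mathsf Y}
\newcommand{\sE}{\mathsf E}\newcommand{\sD}{\mathsf D}\newcommand{\sK}{\mathsf K}
\newcommand{\bW}{\mathbf W}
\newcommand{\cD}{\mathcal D}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}\newcommand{\cG}{\mathcal G}
\newcommand{\nin}{n_{\mathrm{in}}}\newcommand{\nout}{n_{\mathrm{out}}}

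\begin{document}
\title{Low-rank signal estimation: overestimating the rank\\ by a constant factor removes all spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-squares approximation by time series of rank at most $r$ (Hankel structured low-rank approximation) can have non-global local minima even for noise-free data. We prove that they disappear once $r$ exceeds the rank of the data by an absolute constant factor. The factor does not depend on the series length, the amplitudes, or the positions, separation and multiplicities of the characteristic roots. The result covers real and complex series, autoregressive weights and the variable projection form of the problem. It has a counterpart for sufficiently small noise. The proof starts from the description of the tangent subspace by the squared recurrence. It converts a positive semidefinite Hessian into a rational approximation of $z^N$ with more points of high-order contact than an order star permits.
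\end{abstract}

\tableofcontents

\section{Introduction}
Let $\K$ be $\R$ or $\C$. A time series $\sY=(y_0,\dots,y_{N-1})^{\mathrm T}\in\K^N$ is governed by a generalized linear recurrence relation (GLRR) of order $r$ if
\begin{equation}\label{eq:glrr}
\sum_{k=0}^r a_{k+1}y_{i+k}=0,\qquad i=0,\dots,N-r-1,
\end{equation}
for a non-zero vector $\mathbf a\in\K^{r+1}$. The smallest such order is the rank of $\sY$. For $r<N/2$, let $\cD_r$ be the set of series of rank $r$. Its closure $\overline{\cD_r}$ is the set of series of rank at most $r$. Sums of products of polynomials, exponentials and sinusoids are the standard examples. Given observations $\sX$ and a positive definite matrix $\bW$, the weighted least-squares problem is
\begin{equation}\label{eq:wls}
\min_{\sY\in\overline{\cD_r}}\|\sX-\sY\|_\bW^2,\qquad \|\sY\|_\bW^2=\langle \sY,\bW\sY\rangle .
\end{equation}

This problem is usually solved by local methods such as variable projection \cite{UM,ZG}. Their main obstacle is the large number of stationary points \cite{OSS,GU}. Zvonarev and Golyandina \cite{ZG} parameterized $\cD_r$ and showed that its tangent subspace is governed by the square of the GLRR. This gives the first-order condition for a minimum. They left the sign of the Hessian unexamined except numerically. Recent work establishes convexity in neighborhoods of the true parameters \cite{KFL,MFP}.

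The closest global results known to us concern infinite series and stable models. In that setting a model of sufficient order has no non-degenerate spurious stationary points \cite{AS,SS}. Hardt, Ma and Recht \cite{HMR} proved convergence of gradient descent for stable systems under a condition on the characteristic polynomial, and showed that a higher model order relaxes this condition. These results exclude undamped sinusoids, polynomial trends and growing components. For finite $N$, spurious stationary points do exist: the sidelobes of a single complex harmonic are an example. Hence the Hessian has to be studied far from the solution.

\textbf{The proposed approach.}
We prove (Theorem~\ref{th:main}) that \eqref{eq:wls} has no spurious local minima if $\sX$ has rank at most $r_0$, the weights correspond to autoregression of order $p$, and $r\ge C(r_0+p)$ with an absolute constant $C$.

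At a stationary point, the residual gives a polynomial $P+z^NQ$ with many double roots, where $P$ and $Q$ have degree about $r$. We read the second-order condition as the solvability condition of an interpolation problem. Its solution modifies $P$ and $Q$ so that the roots become triple. A planar count shows that this is impossible.

Several ingredients are classical. Hessians of rational approximation problems on the infinite horizon were related to Hankel forms in \cite{BSW}. The unimodular interpolation is in the spirit of Pick and of \cite{AAK}, and the inertia counts follow Hermite's method. The planar count is the order star technique of Wanner, Hairer and N{\o}rsett \cite{WHN,IN}.

\textbf{Comments on terminology.}
A local minimum is \emph{spurious} if it is not global. The Hessian at a stationary point of $\cD_r$ is the second derivative of the objective function along curves in $\cD_r$.

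\textbf{Structure of the paper.}
Section~\ref{sec:main} states the results and gives examples. Section~\ref{sec:stat} writes the conditions for a minimum in terms of polynomials. Section~\ref{sec:count} counts roots, and Section~\ref{sec:proof} completes the proofs. Section~\ref{sec:concl} concludes. Two longer proofs are in the appendix.

\textbf{Main notation.}
Time series are written in sans serif, and $\langle\sX,\sY\rangle=\sum x_i\bar y_i$.\\
$\DD$ is the open unit disc and $\TT$ is the unit circle.\\
$\cP_n$ is the space of polynomials of degree at most $n$. A non-zero $u\in\cP_n$ has $n$ roots, of which $n-\deg u$ are at $\infty$. Divisibility and coprimality take these roots into account.\\
$u^*(z)=z^n\overline{u(1/\bar z)}$ for $u\in\cP_n$. Products of elements of $\cP_m$ and $\cP_n$ are regarded as elements of $\cP_{m+n}$, so $(uv)^*=u^*v^*$.\\
$\nin(u)$ and $\nout(u)$ count, with multiplicity, the roots in $\DD$ and outside $\overline\DD$.\\
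$\Res_c$ is the sum of residues at the roots of $c$. If $h\in\cP_{n-2}$ and $c\in\cP_n$, then $h\,dz/c$ has no other poles on the Riemann sphere.\\
All constants in $O(\cdot)$ are absolute.

\section{Local minima of the low-rank optimization problem}\label{sec:main}
\subsection{Main results}
Let $w(z)=\sum_{|k|\le p}w_kz^k$ be positive on $\TT$. A positive definite matrix $\bW\in\K^{N\times N}$ is \emph{of autoregressive type of order $p$} if it coincides with the Toeplitz matrix $(w_{i-j})$ outside its first and last $p\times p$ diagonal blocks. The identity matrix has this form with $p=0$. The inverse covariance matrix of a stationary AR($p$) process also has this form \cite{Sid}.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $\K=\R$ or $\C$, let $\bW$ be of autoregressive type of order $p$, and let
\[
r_0\ge1,\qquad C(r_0+p)\le r<N/2 .
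\]
Then for every $\sX\in\overline{\cD_{r_0}}$, the only point of local minimum in \eqref{eq:wls} is $\sY=\sX$. Moreover, the Hessian has a negative eigenvalue at every stationary point in $\cD_r$.
\end{theorem}

Let $\cZ(\mathbf a)$ be the space of solutions of \eqref{eq:glrr}. Variable projection methods minimize the function
\[
F(\mathbf a)=\min_{\sY\in\cZ(\mathbf a)}\|\sX-\sY\|_\bW^2 .
\]

\begin{corollary}\label{cor:vp}
Under the conditions of Theorem~\ref{th:main}, every local minimum of $F$ is global.
\end{corollary}

The next theorem treats small noise. The \emph{roots of a series} are the roots of the polynomial \eqref{eq:a} of its minimal GLRR. They are the reciprocals of the characteristic roots.

\begin{theorem}\label{th:noise}
Under the conditions of Theorem~\ref{th:main}, let $\sX$ have rank $r_0$, and let none of its roots be $0$, $\infty$ or a zero of $w$. Then for every $\varepsilon>0$ there is $\delta>0$ such that, for any data $\sX'$ with $\|\sX'-\sX\|<\delta$, all points of local minimum lie within $\varepsilon$ of $\sX$.
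\end{theorem}

Here $\delta$ may depend on $\sX$, $\bW$, $r$ and $N$. For $\bW=\mathbf I$, the condition on the roots holds for all sums of products of polynomials, exponentials and sinusoids.

\subsection{Examples}
\paragraph{The rank has to be overestimated.}
Let $\K=\R$, $\bW=\mathbf I$, $r=r_0=2$, and $x_i=\cos(\pi i/2)$ with odd $N\ge5$. Near $(1,0,\dots,0,x_{N-1})^{\mathrm T}$, the set $\cD_2$ is parameterized by
\[
y_i=(1+\alpha)\lambda^i+(1+\alpha')x_{N-1}\lambda'^{\,N-1-i}.
\]
Up to third-order terms, the objective function is a positive constant plus $\alpha^2+\alpha'^2+3\lambda^2+3\lambda'^2$. So a noise-free sinusoid has a spurious minimum.

\paragraph{The structure of the weights matters.}
Let $N>3r$ and $\sS\in\cD_r\cap\cZ(\mathbf a)$. The first two derivatives at $\sS$ of any curve in $\cD_r$ belong to $\cZ(\mathbf a^3)$, where the power denotes convolution. Thus $\sS$ is a strict local minimum whenever $\sX-\sS$ is $\bW$-orthogonal to $\cZ(\mathbf a^3)$. For any $\sX\notin\cZ(\mathbf a^3)$ of rank one, some positive definite $\bW$ has this property.

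\paragraph{The condition in Theorem~\ref{th:noise} cannot be dropped.}
Let $\bW=\mathbf I$, $N>3r$, $\sX=\mathbf e_1$ and $\sX'=\mathbf e_1+\delta\mathbf e_{N-r+1}$, where $\mathbf e_i$ are the standard basis vectors. By the same criterion, $\delta\mathbf e_{N-r+1}$ is a local minimum for every $\delta\ne0$.

\section{Stationary points in polynomial form}\label{sec:stat}
\subsection{Generating polynomials}
We identify a series with $\sY(z)=\sum y_iz^i\in\cP_{N-1}$, and a GLRR with
\begin{equation}\label{eq:a}
a(z)=\sum_{k=0}^ra_{r+1-k}z^k\in\cP_r .
\end{equation}
Then $\sY\in\cZ(a)$ means that $a\sY$ has an \emph{empty middle}: its coefficients at $z^r,\dots,z^{N-1}$ vanish. Equivalently,
\[
a\sY=P_\sY+z^NQ_\sY,\qquad P_\sY,Q_\sY\in\cP_{r-1}.
\]
We call $P_\sY/a$ the \emph{head} of $\sY$. If $a$, $P_\sY$ and $Q_\sY$ have a common root, it can be cancelled, and the rank of $\sY$ is less than $r$. Since $\langle\sY,\sY'\rangle$ is the coefficient of $z^{N-1}$ in $\sY\sY'^*$, we have $\cZ(a)^\perp=a^*\cP_{N-1-r}$.

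The set $\cD_r$ is a smooth manifold, and its tangent subspace at $\sS\in\cZ(a)$ is $\cZ(a^2)$ \cite[Theorems 2.2 and 2.3]{ZG}. The same holds over $\C$. Indeed, the tangent vectors are those $\sD$ for which $a\sD+u\sS$ has an empty middle for some $u\in\cP_r$. They lie in $\cZ(a^2)$ and form a space of dimension $2r$.

\paragraph{Standing assumptions.}
We prove both theorems together. Let $\sX_k\to\sX$. Let $\sS_k\in\cD_r\cap\cZ(a^{(k)})$ be a stationary point with positive semidefinite Hessian for the data $\sX_k$. Suppose that
\[
a^{(k)}\to a\ne0,\qquad \sS_k\to\sS\ne\sX ,
\]
and that one of the following holds:
\begin{itemize}
\item[(I)] all these sequences are constant;
\item[(II)] $\sX$ satisfies the condition of Theorem~\ref{th:noise}.
\end{itemize}
Put $\nu=r_0+p$. \emph{Our aim is to deduce that $r=O(\nu)$.} We may therefore assume that $r/\nu$ exceeds any fixed absolute constant.

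\subsection{The first-order condition}
Let $b_0\in\cP_{r_0}$ govern $\sX$. Put
\[
b=z^pb_0\in\cP_{r_0+2p},\qquad \sigma=r_0+2p-1,\qquad n=r+\sigma,\qquad \sE=\bW(\sX-\sS)\ne0 .
\]
Stationarity passes to the limit and gives $\sE\perp\cZ(a^2)$. Hence $\sE=a^{*2}R$ with $R\in\cP_{N-1-2r}$. By the form of $\bW$,
\begin{equation}\label{eq:corner}
\sE=w\,(\sX-\sS)+L+z^NL',
\end{equation}
where the Laurent polynomials $L$ and $L'$ contain only $z^{-p},\dots,z^{p-1}$. Multiplying by $ab$, we obtain
\begin{equation}\label{eq:Phi}
\Phi:=ab\sE=aa^{*2}\Omega=P+z^NQ,\qquad \Phi^*=Q^*+z^NP^*,
\end{equation}
where $\Omega=bR$ and $P,Q\in\cP_n$ are given by
\begin{equation}\label{eq:PQ}
P=z^pw\,(aP_\sX-b_0P_\sS)+abL,\qquad Q=z^pw\,(aQ_\sX-b_0Q_\sS)+abL' .
\end{equation}

\begin{lemma}\label{lem:PQ}
Neither $P$ nor $Q$ is zero.
\end{lemma}
\begin{proof}
In case (I), $\sS$ has rank $r$, so $Q_\sS$ and $a$ have no common finite root. If $Q=0$, then \eqref{eq:PQ} shows that $a$ has at most $\sigma+1$ finite roots. Then $a^{*2}$ vanishes at $0$ to order greater than $n$. This forces $P=0$ and $\sE=0$, a contradiction. The case $P=0$ is symmetric, with $0$ and $\infty$ exchanged.

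In case (II), if $P=0$ or $Q=0$, then $P/(ab)=w(P_\sX/b_0-P_\sS/a)+L$ is a polynomial. So every pole of the head of $\sX$ is a pole of the same order of the head of $\sS$. Hence $b_0\mid a$ and $\sX-\sS\in\cZ(a)$. Therefore $\|\sX-\sS\|^2_\bW=\langle\sX-\sS,\sE\rangle=0$, a contradiction.
\end{proof}

\subsection{The second-order condition}
\begin{lemma}\label{lem:gcd}
The polynomials $a$ and $a^*$ have $O(\nu)$ common roots, counted with multiplicity. In particular, $a$ has $O(\nu)$ roots on $\TT$.
\end{lemma}
\begin{proof}
Let $c_0\in\cP_\ell$ be their greatest common divisor over $\K$, normalized so that $c_0^*=\epsilon c_0$ with $\epsilon=\pm1$. Suppose that $j=\ell-2(\sigma+1)\ge1$. The function $f=bb^*(1-\epsilon z^j)/c_0$ is purely imaginary on $\TT$. Put
\[
u=afw\in\cP_r,\qquad \sD_1=f\sE,\qquad \sD_2=-f^2w\sE .
\]
Both series belong to $\cP_{N-1}$, because $c_0^2\mid\sE$. The first and last $p$ entries of $\sD_1$ vanish.

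We have $a\sD_2+u\sD_1=0$. By \eqref{eq:corner}, $a\sD_1+u\sS=u\sX+af(L+z^NL')$. This has an empty middle, since $b_0\mid u$ and $af$ contains only $z^p,\dots,z^{r-p}$. So the orthogonal projection onto $\cZ(a+\tau u)$ changes $\sS+\tau\sD_1+\tau^2\sD_2$ by a term of order $\tau^3$. Along the projected curve, the coefficient of $\tau^2$ in the objective function is
\[
\|\sD_1\|_\bW^2-2\re\langle\sD_2,\sE\rangle=\frac1{2\pi}\int_\TT w|\sE|^2\bigl(|f|^2+2\re f^2\bigr)\,|dz|<0 .
\]
The projection depends smoothly on the GLRR. Hence the coefficient stays negative when $a,\sS,\sX$ are replaced by $a^{(k)},\sS_k,\sX_k$ with large $k$. This contradicts the assumption on the Hessian.
\end{proof}

Let $z_1,\dots,z_m\in\C\setminus\{0\}$ be simple roots of $a$. For $\K=\R$, we require them to be non-real and to form conjugate pairs. Write $a=a_1a_2$ with $a_1=\prod(z-z_j)$. Let $c_j=P_\sS(z_j)/a'(z_j)$ be the residues of the head of $\sS$. For $\sD\in\cZ(aa_1)$, let $e_j(\sD)$ be the coefficient of $(z-z_j)^{-2}$ in its head.

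\begin{lemma}\label{lem:hess}
There are numbers $\kappa_j$, conjugate for conjugate roots if $\K=\R$, such that
\begin{equation}\label{eq:hess}
\kappa_jc_j=-z_j^{-N}a'(z_j)^2R^*(z_j),\qquad 2\re\sum_j\kappa_je_j(\sD)^2\le\|\sD\|_\bW^2
\end{equation}
for all $\K$-valued $\sD\in\cZ(aa_1)$.
\end{lemma}
\begin{proof}
Consider case (I) first. Then $c_j\neq0$. Let $\sK_l(\zeta)\in\cP_{N-1}$ be the Taylor polynomial of $(z-\zeta)^{-l}$ at $0$. Write
\[
\sS=\sS'+\sum c_j\sK_1(z_j),\qquad \sD=\sD'+\sum\bigl(c_j'\sK_1(z_j)+e_j\sK_2(z_j)\bigr),\qquad \sS',\sD'\in\cZ(a_2).
\]
The curve $\sS'+\tau\sD'+\sum(c_j+\tau c_j')\sK_1(z_j+\tau e_j/c_j)$ lies in $\cD_r$ and has velocity $\sD$. Modulo $\cZ(a^2)$, its coefficient of $\tau^2$ is $\sum(e_j^2/c_j)\sK_3(z_j)$. Since $\sE^*=a^2R^*$, the residue theorem gives
\[
\langle\sK_3(z_j),\sE\rangle=\Res_{z=0}\frac{\sE^*(z)\,dz}{z^N(z-z_j)^3}=-z_j^{-N}a'(z_j)^2R^*(z_j).
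\]
So \eqref{eq:hess} is the second-order condition along this curve.

In case (II), apply this argument to each $\sS_k$ and the corresponding simple roots of $a^{(k)}$. Take $\sD$ with a single non-zero $e_j$, or a single conjugate pair, and vary its phase. This shows that the numbers $\kappa_j^{(k)}$ are bounded. It remains to pass to a convergent subsequence.
\end{proof}

\subsection{A family of tangent vectors}
Put $U=a^*\Omega$, so that $\Phi=aa^*U$. From \eqref{eq:Phi},
\begin{equation}\label{eq:T}
PP^*-QQ^*=aa^*T,\qquad\text{where}\quad T=P^*U-QU^*,\quad z^NT=PU^*-Q^*U .
\end{equation}
The last identity shows that $T\in\cP_{2\sigma}$, and the first that $T^*=T$. Thus $T$ has only $O(\nu)$ roots, however large $r$ is. Put $t=\sigma+p$ and $T_w=z^pwT\in\cP_{2t}$. For $c\in\cP_m$ coprime to $c^*$, define the symmetric bilinear form
\[
[g,h]_c=\Res_c\frac{T_w\,gh\,dz}{cc^*},\qquad g,h\in\cP_{m-t-1}.
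\]

\begin{lemma}\label{lem:norm}
Let $c\in\cP_m$ divide $a$ and be coprime to $c^*$. For $g\in\cP_{m-t-1}$, the series $\sD_g=g\Phi^*/(ac)$ belongs to $\cZ(ac)$, has head $gQ^*/(ac)$, and satisfies
\[
\|\sD_g\|_\bW^2=[g,g^*]_c .
\]
\end{lemma}
\begin{proof}
We have $\sD_g=g\,a^*b^*(a/c)R^*\in\cP_{N-1-p}$ and $ac\sD_g=gQ^*+z^NgP^*$. This proves the first two claims. The first and last $p$ entries of $\sD_g$ vanish, so $\|\sD_g\|_\bW^2$ is the mean of $w|\sD_g|^2$ over $\TT$. This mean is the residue at $0$ of
\[
\omega=\frac{z^pw\,gg^*}{cc^*}\,z^{-N}\Phi U^*\,dz ,
\]
whose only poles are $0$ and $\infty$. By \eqref{eq:T},
\[
z^{-N}\Phi U^*=T+z^{-N}Q^*U+QU^*=-T+z^{-N}PU^*+P^*U .
\]
Suppose that $\infty$ is not a root of $c$. Split $\omega$ into three terms using the first expression. Since $c^*\mid U$, the second term has poles only in $E_0=\{0\}\cup\{c=0\}$. The third has poles only in $E_\infty=\{\infty\}\cup\{c^*=0\}$. These sets are disjoint. Summing residues over $E_0$, we see that only the first term contributes, and it gives $[g,g^*]_c$.

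If $\infty$ is a root of $c$, then $0$ is not. We then use the second expression and exchange $c$ and $c^*$ in $E_0$ and $E_\infty$. The result is $-[g,g^*]_{c^*}=[g,g^*]_c$.
\end{proof}

Take $c=a/\gcd(a,a^*)$. By Lemma~\ref{lem:gcd}, it has $r-O(\nu)$ roots, so Lemma~\ref{lem:norm} implies that $T\ne0$. By \eqref{eq:T}, the equality $|P|=|Q|$ then holds at only $O(\nu)$ points of $\TT$. They split $\TT$ into $O(\nu)$ arcs. Let $\TT_+$ and $\TT_-$ be the unions of the arcs where $|P|>|Q|$ and $|P|<|Q|$, respectively. The sign of $z^{-t}T_w$ on $\TT_\pm$ is $\pm$.

\section{Counting of roots}\label{sec:count}
\subsection{A signed winding number}
For non-zero $u\in\cP_\ell$ and $z=e^{ix}$, put $\vartheta(u)=\frac12\frac{d}{dx}\arg(u/u^*)$. A root in $\DD$ contributes half of a Poisson kernel to $\vartheta(u)$. A root outside $\overline\DD$ contributes minus such a term, and a root on $\TT$ contributes nothing. Hence
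\[
\frac1\pi\int_\TT\vartheta(u)\,dx=\nin(u)-\nout(u).
\]
Define
\[
\ind u=\frac1\pi\int_{\TT_+}\vartheta(u)\,dx-\frac1\pi\int_{\TT_-}\vartheta(u)\,dx .
\]
Then $\ind(uv)=\ind u+\ind v$, $\ind u^*=-\ind u$ and $|\ind u|\le\ell$.

\begin{lemma}\label{lem:inertia}
Let $c\in\cP_m$ be coprime to $c^*$. If $[g,g^*]_c$ is positive definite on a complex subspace of dimension $k$, then $\ind c\ge2k-m$.
\end{lemma}
\begin{proof}
Put $B=c/c^*$. For all but finitely many $\eta\in\TT$, the equation $B=\eta$ has $m$ simple roots $\zeta$, none of which is $0$, $\infty$ or a root of $T_w$. Multiply the differential defining $[g,g^*]_c$ by $\eta/(\eta-B)$. This preserves the residues at the roots of $c$ and removes the poles at the roots of $c^*$. Hence
\[
[g,g^*]_c=\sum_\zeta\frac{T_wgg^*}{cc^*}(\zeta)\,\frac{B(\zeta)}{B'(\zeta)} .
\]
For $\zeta\in\TT$, the term is $|g(\zeta)|^2$ times a real number with the sign of $z^{-t}T_w\vartheta(c)$ at $\zeta$. Let $k_+$ and $k_-$ be the numbers of positive and negative signs. The other roots form pairs $\zeta,1/\bar\zeta$, and each pair contributes at most one positive square. Therefore $k\le k_++(m-k_+-k_-)/2$, that is, $k_+-k_-\ge2k-m$. The average of $k_+-k_-$ over $\eta$ is $\ind c$.
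\end{proof}

\begin{lemma}\label{lem:wind}
We have $\ind a\ge r-O(\nu)$ and
\[
M:=\frac1\pi\int_{\TT_+}\vartheta(P)\,dx-\frac1\pi\int_{\TT_-}\vartheta(Q)\,dx\ge r-O(\nu).
\]
\end{lemma}
\begin{proof}
For $c=a/\gcd(a,a^*)$ we have $\ind a=\ind c$. So the first claim follows from Lemmas~\ref{lem:gcd}, \ref{lem:norm} and \ref{lem:inertia}.

Choose $\eta\in\TT$ with $\Phi\ne\eta\Phi^*$, and put $h=P-\eta Q^*$. The polynomial $\Phi-\eta\Phi^*=h-\eta z^Nh^*$ is divisible by $aa^*$. So it has at least $r-O(\nu)$ roots in $\DD$. For $0\le\tau<1$, we have $\nin(h-\tau\eta z^Nh^*)=\nin(h)$, by Rouch\'e's theorem applied after cancelling the roots of $h$ on $\TT$. Letting $\tau\to1$ gives $\nin(h)\ge r-O(\nu)$. Since $h\in\cP_n$, it follows that $\frac1\pi\int_\TT\vartheta(h)\,dx\ge r-O(\nu)$.

On an arc of $\TT_+$, the ratio $h/P$ has positive real part. So the integrals of $\vartheta(h)$ and $\vartheta(P)$ over the arc differ by at most $\pi$. On an arc of $\TT_-$, compare $h$ with $-\eta Q^*$ in the same way. There are $O(\nu)$ arcs.
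\end{proof}

\subsection{A modified pair of polynomials}
For non-zero $u\in\cP_\ell$, define
\begin{equation}\label{eq:hat}
\widehat P=uP^2+u^*Q^{*2},\qquad \widehat Q=uPQ+u^*P^*Q^*,\qquad \widehat\Phi=\widehat P+z^N\widehat Q=uP\Phi+u^*Q^*\Phi^* .
\end{equation}
Then $\widehat Q^*=\widehat Q$ and $\widehat\Phi^*=\widehat Q+z^N\widehat P^*$. Direct expansion gives
\begin{equation}\label{eq:dom}
|\widehat P|^2-|\widehat Q|^2=|u|^2\bigl(|P|^2-|Q|^2\bigr)^2\quad\text{on }\TT .
\end{equation}
So $\widehat P\ne0$ and $\widehat\Phi\neq0$, and $|\widehat Q|\le|\widehat P|$ on the whole circle.

\begin{lemma}\label{lem:roots}
Put $e=(\ell-\ind u)/2$. Then $\nin(\widehat P^*)\le e+O(\nu)$. If $\widehat Q\ne0$, then $\nin(\widehat Q)\le r+e+O(\nu)$.
\end{lemma}
\begin{proof}
The term $uP^2$ of $\widehat P$ dominates on $\TT_+$, and the term $u^*Q^{*2}$ dominates on $\TT_-$. Comparing arguments on each arc as above, we get
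\[
\nin(\widehat P)-\nout(\widehat P)\ge\ind u+2M-O(\nu).
\]
Since $\widehat P\in\cP_{\ell+2n}$, this gives $\nin(\widehat P^*)=\nout(\widehat P)\le e+n-M+O(\nu)\le e+O(\nu)$.

Next, $\widehat Q$ vanishes wherever $uPQ/(uPQ)^*=-1$. Counting such points on each arc, we find at least $\ind(uPQ)-O(\nu)$ roots of $\widehat Q$ on $\TT$. Moreover,
\[
\ind(PQ)=2M-\frac1\pi\int_\TT\vartheta(P)\,dx+\frac1\pi\int_\TT\vartheta(Q)\,dx\ge2M-2n\ge-O(\nu).
\]
So at most $\ell+2n-\ind u+O(\nu)$ roots lie off $\TT$. Half of them are in $\DD$, because $\widehat Q^*=\widehat Q$.
\end{proof}

\subsection{Order stars}
For $\K=\R$, let $n_\K(h)$ count the roots of $h$ in $\DD$ with multiplicity, giving real roots the weight $1/2$. For $\K=\C$, put $n_\K(h)=\nin(h)$.

\begin{lemma}\label{lem:star}
Let $A,B$ be non-zero polynomials with $|A|\le|B|$ on $\TT$ and $A+z^NB\ne0$. For $\K=\R$, suppose that $A/B$ has real coefficients. Let $A+z^NB$ vanish to order at least $m_i\ge1$ at distinct points $\zeta_1,\dots,\zeta_k\in\DD$. Let $k_\R$ be the number of real $\zeta_i$ if $\K=\R$, and put $k_\R=0$ if $\K=\C$. Then
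\begin{enumerate}
\item $\sum(m_i-1)+k_\R\le\nin(A)+3\nin(B)+3$;
\item if $k_\R=0$, then $\sum(m_i-1)\le\nin(A)+n_\K(B)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{app:star}.
\end{proof}

\begin{proposition}\label{prop:simple}
All but $O(\nu)$ roots of $a$, counted with multiplicity, are simple and, for $\K=\R$, non-real.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:PQ}, at least one of the choices $u=a$ and $u=ia$ gives $\widehat Q\neq0$. For $\K=\R$, the ratio $\widehat Q/\widehat P^*$ is real in both cases. Lemmas~\ref{lem:wind} and \ref{lem:roots} give $\nin(\widehat Q)\le r+O(\nu)$ and $\nin(\widehat P^*)=O(\nu)$.

By \eqref{eq:Phi} and \eqref{eq:hat}, $(aa^*)^2$ divides $\widehat\Phi^*$. Apply part 1 of Lemma~\ref{lem:star} to the $k$ distinct roots of $aa^*$ in $\DD$. Their multiplicities in $aa^*$ add up to $r-O(\nu)$, so
\[
2r-k+k_\R\le r+O(\nu).
\]
Thus $a$ has at least $k-k_\R\ge r-O(\nu)$ distinct roots, non-real if $\K=\R$. It has $r$ roots in total, and the claim follows.
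\end{proof}

\section{Absence of spurious minima}\label{sec:proof}
\subsection{The Hessian and an interpolation problem}
Let $z_1,\dots,z_m$ be all the simple roots of $a$ (non-real if $\K=\R$) other than $0$, $\infty$ and the roots of $a^*T_w$. By Lemma~\ref{lem:gcd} and Proposition~\ref{prop:simple},
\[
m=r-O(\nu).
\]
As before, $a=a_1a_2$ with $a_1=\prod(z-z_j)$. Let $\cG$ be the space $\cP_{m-t-1}$ over $\K$. Then
\[
[g,h]_{a_1}=\sum_j\gamma_jg(z_j)h(z_j),\qquad \gamma_j=\frac{T_w}{a_1'a_1^*}(z_j)\ne0 .
\]
By Lemma~\ref{lem:norm}, $(g,h)=[g,h^*]_{a_1}$ is an inner product on $\cG$, and $e_j(\sD_g)=\frac{gQ^*}{a'a_1'}(z_j)$. Define $\mu_j$ by
\[
\mu_j\gamma_j=\kappa_j\Bigl(\frac{Q^*}{a'a_1'}(z_j)\Bigr)^2 .
\]
The second-order condition \eqref{eq:hess} for the vectors $\sD_g$ becomes
\begin{equation}\label{eq:half}
\re\sum_j\mu_j\gamma_jg(z_j)^2\le\tfrac12(g,g),\qquad g\in\cG .
\end{equation}

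At $z=z_j$ we have $P=-wba'c_j$ by \eqref{eq:PQ}, $z^NT=-Q^*a^*\Omega$ by \eqref{eq:T}, and $a'=a_1'a_2$. Together with the equality in \eqref{eq:hess}, this gives
\[
\mu_jP=\frac{ba_2R^*Q^{*2}a_1^*}{z^{p}\,z^NT}=-\frac{ba_2R^*Q^*}{z^pa_2^*\Omega}\qquad\text{at }z=z_j .
\]
Put $\beta=z^pb^*a_2^*$, where $z^p\in\cP_p$. Then $\beta^*=ba_2$, the polynomial $\beta$ has $O(\nu)$ roots, and
\begin{equation}\label{eq:mu}
\mu_j\,\beta P\Omega+\beta^*Q^*\Omega^*=0\qquad\text{at }z=z_j .
\end{equation}

The next proposition is where \eqref{eq:half} is used.

\begin{proposition}\label{prop:interp}
There are a non-zero $y\in\cP_m$ with coefficients in $\K$ and an integer $d\in[0,m/2]$ such that
\begin{equation}\label{eq:interp}
y^*(z_j)=\mu_jy(z_j),\qquad j=1,\dots,m,
\end{equation}
and the polynomials \eqref{eq:hat} with $u=a\beta y^*$ satisfy
\begin{equation}\label{eq:bounds}
n_\K(\widehat P^*)\le d/2+O(\nu),\qquad \nin(\widehat Q)\le r+d+O(\nu)\ \text{ if }\widehat Q\ne0 .
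\end{equation}
For $\K=\C$ one can take $d=0$.
\end{proposition}
\begin{proof}
See Section~\ref{app:interp}.
\end{proof}

\subsection{Proofs of the main results}
\begin{proposition}\label{prop:final}
The standing assumptions imply that $r=O(\nu)$.
\end{proposition}
\begin{proof}
Take $u=a\beta y^*$ from Proposition~\ref{prop:interp}. By \eqref{eq:Phi} and \eqref{eq:hat},
\[
\widehat\Phi=(aa^*)^2\,\Xi,\qquad \Xi=\beta y^*P\Omega+\beta^*yQ^*\Omega^* .
\]
Equations \eqref{eq:mu} and \eqref{eq:interp} give $\Xi(z_j)=0$. The polynomial
\[
\Xi+z^N\Xi^*=\beta y^*\Phi\Omega+\beta^*y\Phi^*\Omega^*
\]
also vanishes at $z_j$, so $\Xi^*(z_j)=0$. Thus $\widehat\Phi^*$ vanishes to order at least three at both $z_j$ and $1/\bar z_j$. One point of each pair lies in $\DD$. These $m$ points are distinct and non-zero, and they are non-real if $\K=\R$.

If $\widehat Q=0$, they are triple roots of $\widehat P^*$. Then \eqref{eq:bounds} gives $3m\le m/4+O(\nu)$. Otherwise, part 2 of Lemma~\ref{lem:star} and \eqref{eq:bounds} give
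\[
2m\le r+\tfrac32d+O(\nu)\le r+\tfrac34m+O(\nu).
\]
Since $m=r-O(\nu)$, both cases yield $r=O(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and \ref{th:noise}]
Choose $C>1$ larger than the constant in Proposition~\ref{prop:final}.

A local minimum of rank less than $r$ coincides with the data. Indeed, as in \cite[Lemma 3.1]{ZG}, any multiple of an exponential series can be added to it without leaving $\overline{\cD_r}$. So the residual is $\bW$-orthogonal to all exponential series, and these span $\K^N$.

A stationary point in $\cD_r$ differs from $\sX$. By case (I) of Proposition~\ref{prop:final}, its Hessian cannot be positive semidefinite. This proves Theorem~\ref{th:main}.

If Theorem~\ref{th:noise} fails, there are data $\sX_k\to\sX$ and local minima $\sS_k$ with $\|\sS_k-\sX\|\ge\varepsilon$. For large $k$ we have $\sS_k\ne\sX_k$, so $\sS_k\in\cD_r$. The sequence $\sS_k$ is bounded, since $\sS_k$ is the $\bW$-orthogonal projection of $\sX_k$ onto $\cZ(a^{(k)})$. Normalize $a^{(k)}$ and pass to a convergent subsequence. This contradicts case (II) of Proposition~\ref{prop:final}.
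\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vp}]
Let $a$ be a local minimum of $F$, and let $\sS$ be the $\bW$-orthogonal projection of $\sX$ onto $\cZ(a)$. If $\sS\in\cD_r$, then nearby series have nearby GLRRs up to scaling. So $\sS$ is a local minimum in \eqref{eq:wls}, which Theorem~\ref{th:main} excludes.

Hence the minimal GLRR $a_0$ of $\sS$ has order less than $r$. It divides $a$ \cite{HR}; write $a=a_0c$. For every $\tilde c$ near $c$ we have $\sS\in\cZ(a_0\tilde c)$, so $F(a_0\tilde c)\le F(a)$. Local minimality forces equality. Therefore $\bW(\sX-\sS)\perp\cZ(\tilde c)$, that is, $\bW(\sX-\sS)$ is divisible by $\tilde c^*$ for all such $\tilde c$. It follows that $\sS=\sX$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For data of rank at most $r_0$ and autoregressive weights of order $p$, the least-squares problem of rank $r\ge C(r_0+p)$ has a single local minimum. The constant $C$ is the same for all series lengths and all configurations of roots. Every stationary point of rank $r$ has a direction of negative curvature. Thus a method that reaches any local minimum, in the signal space or in the space of GLRR coefficients, recovers the signal exactly.

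The proof is effective, but we have not tried to optimize $C$. The smallest admissible value of $C$ and a quantitative form of Theorem~\ref{th:noise} are not determined here.

\appendix
\section{Proofs of propositions from the paper}
\subsection{Proof of Lemma~\ref{lem:star}}\label{app:star}
Put $f=-A/z^NB$. Cancelling the common factors of $A$ and $z^NB$ lowers $\sum m_i$ by at most as much as it lowers $\nin(A)$. We call $\zeta_i$ a \emph{node} if $f(\zeta_i)=1$. Near a node where $f-1$ has order $l$, there are $l$ \emph{lower} sectors with $|f|<1$. They alternate with $l$ \emph{upper} sectors with $|f|>1$.

Call a lower sector \emph{open} if the closure of its component of $\DD\cap\{|f|<1\}$ meets $\TT$. Call a node \emph{exposed} if it has an open sector. Let $k_o$ be the number of open sectors and $k_e$ the number of exposed nodes. Let $\Pi$ be the number of components of $\DD\cap\{|f|>1\}$ that contain an upper sector.

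A component of $\{|f|<1\}$ with closure in $\DD$ is mapped properly onto $\DD$. The degree is the number of its zeros. Each of its sectors contains a preimage of $1-\varepsilon$ for small $\varepsilon>0$. So the number of lower sectors that are not open is at most the number of zeros of $f$ in $\DD$.

We claim that $k_o-k_e\le\Pi$. In each component with open sectors, draw a tree that joins the nodes, through these sectors, to one point of $\TT$. By Euler's formula, the trees cut $\DD$ into $1+k_o-k_e$ faces. If $k_o>k_e$, every face has a corner at a node and so contains an upper sector. Since $|f|\le1$ on the trees, sectors in different faces belong to different components. This proves the claim.

Taking the cancelled factors into account, we obtain
\begin{equation}\label{eq:star}
\sum m_i\le\nin(A)+k_e+\Pi .
\end{equation}
On the boundary of a component of $\DD\cap\{|f|>1\}$ we have $|f|=1$. So the component is mapped properly onto the exterior of $\overline\DD$ and contains a pole. Hence $\Pi\le\nin(B)+1$. This proves both parts for $\K=\C$.

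Let $\K=\R$. Suppose that one component of $\{|f|>1\}$ has sectors at three exposed real nodes $\zeta<\zeta'<\zeta''$. Join $\zeta$ to $\zeta''$ within this component, and join $\zeta'$ to $\TT$ within $\{|f|<1\}$. Fold both paths into the closed upper half-disc by reflection, which preserves $|f|$. Their endpoints alternate on the boundary of the half-disc, so the paths meet. This is impossible. Thus at most $2\Pi$ real nodes are exposed, and $k_e\le k-k_\R+2\Pi$. Part 1 now follows from \eqref{eq:star}.

For part 2, consider a component counted by $\Pi$ that contains a real pole. It is symmetric under conjugation. Having a sector at a non-real node, it has one at the conjugate point too. So its degree is at least two, and it contains at least two poles counted with multiplicity. Hence every component counted by $\Pi$, except possibly the one containing $0$, contributes at least $1$ to $n_\R(B)$. Therefore $\Pi\le n_\R(B)+1$. \qed

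\subsection{Proof of Proposition~\ref{prop:interp}}\label{app:interp}
\paragraph{Reduction to generic data.}
Equations \eqref{eq:interp} are real-linear in $y$. For $\K=\C$, they are $2m$ real equations in $2m+2$ unknowns. For $\K=\R$, they are $m$ real equations in $m+1$ unknowns. So a non-zero solution always exists.

It suffices to prove \eqref{eq:bounds} for a sequence of vectors $\mu$ converging to the given one, conjugate-symmetric if $\K=\R$. Indeed, we can normalize $y$ and pass to a subsequence along which $y$ converges and $d$ is constant. The counts $\nin$ and $n_\K$ cannot increase in a non-zero limit, and $\widehat P\ne0$ by \eqref{eq:dom}. So we take $\mu$ generic, with all $\mu_j\ne0$ and with $3/4$ in place of $1/2$ in \eqref{eq:half}.

For generic $\mu$, every non-zero solution $y$ is coprime to $y^*$. To see this, we count dimensions. The vector $\mu$ ranges over a space of real dimension $2m$ if $\K=\C$, and $m$ if $\K=\R$.

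Suppose that $y$ vanishes at exactly $k\ge1$ points $z_j$. Then it also vanishes at the corresponding points $1/\bar z_j$, and it determines all but $k$ entries of $\mu$. Such $\mu$ form a set of dimension at most $2(m-2k)+1+2k<2m$, respectively $(m-2k)+k<m$.

Suppose that $y$ vanishes at no $z_j$ but shares a root with $y^*$. Then $\mu$ is determined by an element of $\cP_{m-1}$ up to a real factor. This gives dimension at most $2m-1$, respectively $m-1$.

Thus $y$ is coprime to $y^*$, and by \eqref{eq:interp} also to $a_1a_1^*$. For $\K=\R$, the same count allows us to assume that the roots of $y$ are simple and avoid any prescribed finite set.

\paragraph{The number $d$.}
Define $\Gamma:\cG\to\cG$ by
\[
(h,\Gamma g)=\sum_j\mu_j\gamma_jg(z_j)h(z_j).
\]
If $\K=\C$, the map $\Gamma$ is antilinear. Rotating the phase of $g$ in \eqref{eq:half} and polarizing, we get $\|\Gamma\|\le3/4$. Put $d=0$.

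If $\K=\R$, the map $\Gamma$ is symmetric, and its eigenvalues are at most $3/4$. Generically $-1$ is not an eigenvalue. Let $d$ be the number of eigenvalues below $-1$. On the space of all conjugate-symmetric vectors of values at the $z_j$, the form $\sum\mu_j\gamma_jv_j^2$ has one positive and one negative square for each conjugate pair. The space $\cG$ has codimension $t$ there. Hence $d\le m/2$, and $\Gamma$ has at least $m/2-t$ eigenvalues in $(0,1)$.

Let $\cG_1$ consist of those $g\in\cG$ for which some $\tilde g\in\cG$ satisfies $\tilde g(z_j)=\mu_jg(z_j)$ for all $j$. Its codimension in $\cG$ is at most $t$. On $\cG_1$ we have $\Gamma g=\tilde g^*$, and so $\|\Gamma g\|=\|\tilde g\|$.

\paragraph{The winding number of $y^*$.}
For $g\in\cG_1$, write $y^*g-y\tilde g=a_1v$ with $v\in\cP_{m-t-1}$. Consider the differential $T_wgv^*dz/(a_1y)$. At $z_j$ we have $gv^*/y=(gg^*-\tilde g\tilde g^*)/a_1^*$. Modulo $y$ we have $g\equiv a_1v/y^*$. The residue theorem gives
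\[
\|g\|^2-\|\Gamma g\|^2=-[v,v^*]_y=[v,v^*]_{y^*} .
\]
The left side is positive definite on a subspace of $\cG_1$ of dimension at least $m-2t-d$. The map $g\mapsto v$ is injective on this subspace. Lemma~\ref{lem:inertia}, applied after complexification if $\K=\R$, yields
\[
\ind y^*\ge m-2d-4t .
\]
Recall that $\ind a\ge r-O(\nu)$ and that $\beta$ has $O(\nu)$ roots. So for $u=a\beta y^*$ we have $e\le d+O(\nu)$ in Lemma~\ref{lem:roots}. This gives the bound for $\widehat Q$ in \eqref{eq:bounds}, as well as
\begin{equation}\label{eq:poles}
\nin(\widehat P^*)\le d+O(\nu).
\end{equation}
The proof for $\K=\C$ is complete.

\paragraph{Real roots of $\widehat P^*$.}
Let $\K=\R$. In view of \eqref{eq:poles}, it remains to find $d-O(\nu)$ real roots of $\widehat P^*$ in $\DD$. Consider the quadratic form
\[
H(g)=\Res_y\frac{T_wg^2y^*\,dz}{y\,a_1a_1^*},\qquad g\in\cG .
\]
The other poles of this differential are the points $z_j$ and $1/z_j$. Computing the residues at $1/z_j$ by the substitution $z\mapsto1/z$, we obtain
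\[
H(g)=\sum_j\mu_j^{-1}\gamma_jg^*(z_j)^2-\sum_j\mu_j\gamma_jg(z_j)^2 .
\]
For $h\in\cG_1$ and $g=\Gamma h$, we have $g^*(z_j)=\mu_jh(z_j)$. Hence $H(\Gamma h)=((\Gamma-\Gamma^3)h,h)$. The function $x-x^3$ is positive on $(0,1)$ and on $(-\infty,-1)$. So $H$ has at least $m/2+d-2t$ positive squares.

On the other hand, a conjugate pair of roots of $y$ contributes at most one positive square to $H$. A real root $\xi$ contributes a square with the sign of $\frac{T_wy^*}{y'a_1a_1^*}(\xi)$. Therefore the sum of these signs over the real roots is at least $2d-4t$.

Cut the real line at $0$, $\pm1$ and the real roots of $T_w$, $a\beta$ and $(a\beta)^*$. This gives $O(\nu)$ intervals, which are permuted by $x\mapsto1/x$. By genericity, no root of $y$ is a cut point, $\infty$ or a root of $P$. For an interval $I$, let
\[
J_I=\sum_{\xi\in I,\ y(\xi)=0}\sign\frac{y^*(\xi)}{y'(\xi)}
\]
be the Cauchy index of $y^*/y$. The factor $T_w/(a_1a_1^*)$ has constant sign on $I$. Hence $\sum_I|J_I|\ge2d-4t$.

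The Cauchy indices of a rational function and its reciprocal on an interval add up to $0$ or $\pm1$. The substitution $x\mapsto1/x$ reverses orientation and turns $y^*/y$ into its reciprocal. Thus $|J_I-J_{1/I}|\le1$, and
\[
\sum_{I\subset\{|x|>1\}}|J_I|\ge d-O(\nu).
\]

In each $I$, at least $|J_I|-1$ pairs of consecutive roots of $y$ have the same sign of $y^*/y'$. Since $y'$ alternates in sign, $y^*$ has opposite signs at the two roots of such a pair. At a root of $y$ we have $\widehat P=a\beta y^*P^2$, and $a\beta$ has constant sign on $I$. So $\widehat P$ has a root between the two roots of each pair.

Thus $\widehat P$ has at least $d-O(\nu)$ real roots outside $\overline\DD$. Their reciprocals are real roots of $\widehat P^*$ in $\DD$. Together with \eqref{eq:poles}, this gives $n_\R(\widehat P^*)\le d/2+O(\nu)$. \qed

\begin{thebibliography}{99}
\bibitem{AAK} V.~M.~Adamyan, D.~Z.~Arov, M.~G.~Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR-Sb.} 15 (1971).
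\bibitem{AS} K.~J.~\AA str\"om, T.~S\"oderstr\"om. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. \emph{IEEE Trans. Automat. Control} 19 (1974).
\bibitem{BSW} L.~Baratchart, E.~B.~Saff, F.~Wielonsky. A criterion for uniqueness of a critical point in $H^2$ rational approximation. \emph{Canad. J. Math.} 47 (1995).
\bibitem{GU} J.~Gillard, K.~Usevich. Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review. arXiv:2206.05103.
\bibitem{HMR} M.~Hardt, T.~Ma, B.~Recht. Gradient descent learns linear dynamical systems. \emph{J. Mach. Learn. Res.} 19 (2018).
\bibitem{HR} G.~Heinig, K.~Rost. \emph{Algebraic Methods for Toeplitz-like Matrices and Operators}. Birkh\"auser, 1984.
\bibitem{IN} A.~Iserles, S.~P.~N{\o}rsett. \emph{Order Stars}. Chapman \& Hall, 1991.
\bibitem{KFL} M.~Kalra, M.~Ferreira Da Costa, K.~Lee. Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593.
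\bibitem{MFP} S.~Michelena, M.~Ferreira Da Costa, J.~Picheral. Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585.
\bibitem{OSS} G.~Ottaviani, P.-J.~Spaenlehauer, B.~Sturmfels. Exact solutions in structured low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.} 35 (2014).
\bibitem{Sid} M.~M.~Siddiqui. On the inversion of the sample covariance matrix in a stationary autoregressive process. \emph{Ann. Math. Statist.} 29 (1958).
\bibitem{SS} T.~S\"oderstr\"om, P.~Stoica. Some properties of the output error method. \emph{Automatica} 18 (1982).
\bibitem{UM} K.~Usevich, I.~Markovsky. Variable projection for affinely structured low-rank approximation in weighted 2-norms. \emph{J. Comput. Appl. Math.} 272 (2014).
\bibitem{WHN} G.~Wanner, E.~Hairer, S.~P.~N{\o}rsett. Order stars and stability theorems. \emph{BIT} 18 (1978).
\bibitem{ZG} N.~Zvonarev, N.~Golyandina. Low-rank signal subspace: parameterization, projection and signal estimation. arXiv:2101.09779.
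\end{thebibliography}
\end{document}
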